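# A Dumb Multiway Relay with Equally Noisy Users: A Separation Criterion and a Quadratic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three or more users exchange correlated data through a relay that only repeats what it is sent. They speak one at a time on a fixed schedule, may interact without limit, and hear each other through independent copies of one discrete memoryless channel. For every discrete memoryless source, we bound the optimal source-channel rate from both sides by the same convex program. The program enforces the Slepian–Wolf constraint of each single user and charges a quadratic penalty for violating the other constraints. Only the penalty weight differs between the two bounds, and neither weight depends on the source. The upper bound requires a mild noisiness condition, which binary symmetric and erasure channels satisfy. Under this condition, and when no user's data is determined by the others' data, source-channel separation is optimal if and only if the source belongs to the class $\mathcal P^*$ of Ong and Timo. Outside this class, the optimal rate lies strictly between the single-user cut-set bound and the separation rate.

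## I. Introduction

A *dumb relay* repeats its input without processing it. It models a shared wireless medium, a transparent satellite, or a storage device that clients write to and read from. We study the exchange of correlated data through such a relay, in the following setting:

- There are $L\ge3$ users. Each observes one component of a discrete memoryless source and must recover all of it.
- The users speak one at a time, on a fixed schedule. Every listener hears the speaker through an independent copy of the same discrete memoryless channel.
- A user's transmissions may depend on everything that it has heard.

This is the noisy broadcast network [4] with correlated sources. The usual design separates source and channel coding: a channel code makes every transmission reliable, and a distributed source code runs on top. With noiseless links, the source-coding problem is well understood, and interaction does not help [3], [5]. Noise changes the question, because a group of users together hears more than any one member. The members can pool their observations only by spending channel uses on descriptions of noise. We ask when this pays, and by how much.

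Ong and Timo [1], extending Ong et al. [2], introduced a class of sources $\mathcal P^*$. They proved that membership is sufficient for separation on a finite-field multiway relay channel whose relay may process its input. They also obtained a closed-form rate, for the same class, on a noiseless dumb storage device. They left open what happens when their bounds do not meet. We take up that question for the network that combines their dumb device with noisy downlinks. Our results do not concern the processing relay.

Section II gives lower and upper bounds on the optimal source-channel rate of an arbitrary source. Both are values of one quadratically penalised program. The lower bound holds for every channel of positive capacity. The upper bound holds for *confusable* channels, which include every nontrivial binary symmetric and binary erasure channel.

Section III shows that, on a confusable channel, $\mathcal P^*$ is necessary as well as sufficient for separation. The only exceptions are certain sources in which one user's data is determined by the others' data.

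Section IV treats sources outside $\mathcal P^*$. Suppose that separation misses the single-user cut-set bound by a fraction $x$, and that every user carries at least a fixed share of the traffic. On a confusable channel, the best code then misses that bound by a fraction of order exactly $x^2$.

Section V carries these conclusions over to a noiseless finite-field uplink with half-duplex users, for sources whose rate tuple $\mathbf r^*$ from [1] is non-negative.

The closest earlier converses are for single-relay channels, where the cut-set bound is known to be loose [9]–[12]. Our lower bound adapts the argument of Liu and Özgür [11], which rests on [13] and [14]. Their relay sends one message. The new step is a causal version that applies to several users and any number of rounds. Cooperating receivers were studied in [7] and [8]. Our code combines one-bit reports of channel quality, as in opportunistic scheduling [17], with random network coding [18]. A square-root benefit from a small amount of cooperation was found earlier for the encoders of a multiple-access channel [15], [16].

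## II. Optimal Source-Channel Rate

### A. Notation

We follow the notation of [1]. Thus $[a,b]:=\{a,\dots,b\}$, the symbol $\subset$ denotes strict inclusion, $\mathcal S^c:=[1,L]\setminus\mathcal S$ and $\ell^c:=\{\ell\}^c$. For $\mathbf v\in\mathbb R^L$, we write $\|\mathbf v\|$ for the $L^1$ norm and $v(\mathcal S):=\sum_{i\in\mathcal S}v_i$. We put $(x)_+:=\max\{x,0\}$. All alphabets are finite, and $\log$ has base two.

### B. Source model

Let $(W_1,\dots,W_L)\sim p$ take values in $\mathcal W_1\times\dots\times\mathcal W_L$. The data $\mathbf W=(\mathbf W_1,\dots,\mathbf W_L)$ consist of $m$ iid copies of this tuple, and user $\ell$ observes $\mathbf W_\ell$. We abbreviate
$$H_{\mathcal S}:=H(W_{\mathcal S}|W_{\mathcal S^c}),\qquad h_\ell:=H(W_{\ell^c}|W_\ell),\qquad \mathbf h:=(h_1,\dots,h_L).$$

### C. Channel model

Fix a channel $Q(y|x)$ from $\mathcal X$ to $\mathcal Y$ with capacity $C>0$. In slot $t$, a speaker $s_t$ sends $X_t$. Each user $\ell\ne s_t$ receives $Y_{\ell,t}\sim Q(\cdot|X_t)$. Given $X_t$, these outputs are independent of each other and of the past.

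**Definition 1.** The channel is *confusable* if some capacity-achieving input distribution has two letters $x_1,x_2$ in its support such that $Q(\cdot|x_1)$ and $Q(\cdot|x_2)$ are distinct and have intersecting supports.

Every channel with $C>0$ and positive transition probabilities is confusable. So is the binary erasure channel with erasure probability in $(0,1)$. An additive-noise channel over a finite field is confusable unless the noise is uniform on a coset of an additive subgroup.

### D. Codes for full data exchange

An $(m,n)$-code consists of a deterministic schedule $s_1,\dots,s_n$, together with encoders and decoders
$$X_t=\phi_t\big(\mathbf W_{s_t},Y_{s_t}^{t-1}\big),\qquad \hat{\mathbf W}^{(\ell)}=g_\ell\big(\mathbf W_\ell,Y_\ell^{n}\big).$$
Here $Y_\ell^t$ lists the outputs that user $\ell$ has received up to slot $t$. Let $\mathsf P_e$ be the probability that $\hat{\mathbf W}^{(\ell)}\neq\mathbf W$ for some $\ell$. Randomised codes do no better, because their randomness can be fixed at its best value.

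**Definition 2.** A rate $\kappa$ is *achievable* if, for every $\epsilon>0$, some $(m,n)$-code has $n/m\le\kappa+\epsilon$ and $\mathsf P_e\le\epsilon$. The *optimal source-channel rate* $\kappa^*$ is the infimum of the achievable rates.

### E. Two benchmarks

Define
$$\begin{aligned}
\mathcal R(p)&:=\{\mathbf v\ge\mathbf 0:\ v(\mathcal S)\ge H_{\mathcal S}\ \ \forall\,\mathcal S\subset[1,L]\},\\
\mathcal R_0(p)&:=\{\mathbf v\ge\mathbf 0:\ v(\ell^c)\ge h_\ell\ \ \forall\,\ell\in[1,L]\}.
\end{aligned}$$
The first set is the rate region for data exchange over noiseless links, with or without interaction [1], [3]. Separate source and channel codes therefore achieve
$$\Upsilon:=\frac1C\min_{\mathbf v\in\mathcal R(p)}\|\mathbf v\|.$$
We say that *separation is optimal* if $\kappa^*=\Upsilon$. To avoid trivialities, we assume that $\Upsilon>0$.

The second set keeps only the cuts that isolate one user. It gives the *single-user cut-set bound*
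$$\Psi:=\frac1C\min_{\mathbf v\in\mathcal R_0(p)}\|\mathbf v\|=\frac1C\max\Big\{\frac{\|\mathbf h\|}{L-1},\ \max_\ell h_\ell\Big\}.\tag{1}$$
To check the closed form, let $\rho$ be the maximum in (1). The constraints, summed or taken singly, give $\|\mathbf v\|\ge\rho$. Conversely, the numbers $\rho-h_\ell$ are non-negative and sum to at least $\rho$. Hence some $\mathbf v\ge\mathbf 0$ has $\|\mathbf v\|=\rho$ and $v_\ell\le\rho-h_\ell$ for all $\ell$, and this $\mathbf v$ lies in $\mathcal R_0(p)$.

The symbols $\Psi$ and $\Upsilon$ play the same roles as in [1]. Their formulas differ because our users cannot speak simultaneously.

### F. Bounds on $\kappa^*$

We measure the distance from $\mathbf v$ to $\mathcal R(p)$ by the penalty
$$\Pi(\mathbf v):=\max_{\emptyset\ne\mathcal S\subset[1,L]}\frac{\big(H_{\mathcal S}-v(\mathcal S)\big)_+^2}{H_{\mathcal S}},$$
where $0/0:=0$. For $\gamma\ge0$, let
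$$\Phi_\gamma:=\frac1C\min_{\mathbf v\in\mathcal R_0(p)}\Big\{\|\mathbf v\|+\gamma\,\Pi(\mathbf v)\Big\}.\tag{2}$$
As $\gamma$ goes from $0$ to $\infty$, the value of this convex program rises from $\Psi$ to $\Upsilon$. Our two main theorems confine $\kappa^*$ to a range of weights that is bounded away from both ends, uniformly over all sources.

**Theorem 1.** For every channel with $C>0$ and every source,
$$\kappa^*\ge\Phi_{\underline\gamma},\qquad\text{where}\qquad\underline\gamma:=\frac1{12}\Big(\frac{C}{L|\mathcal Y|\log e}\Big)^2 .$$

*Proof:* See Appendix A. ∎

**Theorem 2.** Suppose that the channel is confusable. There is a finite $\overline\gamma\ge1$, depending only on $L$ and $Q$, such that every source satisfies
$$\kappa^*\le\Phi_{\overline\gamma}.$$

*Proof:* See Appendix C. ∎

The idea behind Theorem 2 is as follows. A user sends blocks of $k$ symbols that nobody can yet decode. One listener, the *helper*, spends one bit per block to flag the blocks that it expects to have received better than other listeners. Its advantage on those blocks is of order $\sqrt k$ bits. The sender then adds just enough parity for the helper to decode them. None of this parity is wasted on the other listeners, since they need even more.

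The helper now holds noise-free data that the other listeners lack, and it mixes these data into its own later transmissions. Groups of listeners gain a fraction of order $1/\sqrt k$, while the flags cost a fraction of order $1/k$.

Theorem 1 says that no interactive code improves on this quadratic exchange rate by more than a constant factor. Any dependence of a transmission on the speaker's noise wastes capacity at every listener. If the total waste is small, then one listener can imitate a whole group, up to an error of the order of the square root of the waste.

## III. $\mathcal P^*$ and the Optimality of Separation

Ong and Timo [1] define $\mathcal P^*$ as the set of sources for which some $\mathbf r\in\mathcal R(p)$ satisfies $r(\ell^c)=h_\ell$ for every $\ell$. Equivalently, $p\in\mathcal P^*$ if and only if $\mathbf r^*\in\mathcal R(p)$, where
$$r^*_\ell:=\frac{\|\mathbf h\|}{L-1}-h_\ell .$$
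These are the Type $\mathcal S$ sources of the secret-key literature [6].

We need one more class. Let $\mathcal P_{\rm sil}$ consist of the sources for which some $\mathbf r\in\mathcal R(p)$ and some $\ell$ satisfy $r_\ell=0$ and $r(\ell^c)=h_\ell$. User $\ell$ is then silent, which forces $H(W_\ell|W_{\ell^c})=0$.

Write $\Delta:=\Upsilon-\Psi$ for the gap between the benchmarks.

**Proposition 1.** For a confusable channel and any source,
$$\Psi+\frac{\Delta^2}{\big(1+L/\sqrt{\underline\gamma}\,\big)^2\,\Upsilon}\ \le\ \kappa^*\ \le\ \Upsilon-\frac{\Delta^2}{4\overline\gamma\,\Upsilon}.\tag{3}$$

*Proof:* Note that $H_{\mathcal S}\le C\Upsilon$ for all $\mathcal S\subset[1,L]$.

For the lower bound, let $\mathbf v$ attain $\Phi_{\underline\gamma}$, and put $x:=C(\Phi_{\underline\gamma}-\Psi)\le C\Upsilon$. Then $\|\mathbf v\|\le C\Psi+x$ and $\Pi(\mathbf v)\le x/\underline\gamma$. Every deficit $H_{\mathcal S}-v(\mathcal S)$ is therefore at most $(C\Upsilon x/\underline\gamma)^{1/2}$. Adding this amount to each coordinate of $\mathbf v$ gives a point of $\mathcal R(p)$, so
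$$C\Delta\le x+L\sqrt{C\Upsilon x/\underline\gamma}\le\big(1+L/\sqrt{\underline\gamma}\,\big)\sqrt{C\Upsilon x}.$$
Solve for $x$ and apply Theorem 1.

For the upper bound, let $\mathbf u$ attain $\Upsilon$ and let $\mathbf v^0$ attain $\Psi$. For $\lambda\in[0,1]$, the tuple $\mathbf v=(1-\lambda)\mathbf u+\lambda\mathbf v^0$ lies in $\mathcal R_0(p)$ and satisfies $v(\mathcal S)\ge(1-\lambda)H_{\mathcal S}$. Hence $\Pi(\mathbf v)\le\lambda^2C\Upsilon$, and Theorem 2 gives
$$\kappa^*\le\Upsilon-\lambda\Delta+\overline\gamma\lambda^2\Upsilon .$$
Choose $\lambda=\Delta/(2\overline\gamma\Upsilon)$. ∎

**Theorem 3.** For a confusable channel, the following are equivalent:

1. Separation is optimal.
2. $\kappa^*=\Psi$.
3. $p\in\mathcal P^*\cup\mathcal P_{\rm sil}$.

In particular, if $H(W_\ell|W_{\ell^c})>0$ for all $\ell$, then separation is optimal if and only if $p\in\mathcal P^*$.

*Proof:* By (3), each of the first two statements is equivalent to $\Delta=0$. By (1), $\Delta=0$ if and only if some $\mathbf r\in\mathcal R(p)$ has norm $\|\mathbf h\|/(L-1)$, or norm $h_\ell$ for some $\ell$. The first alternative holds exactly when all $L$ constraints $r(\ell^c)\ge h_\ell$ are tight. The second holds exactly when $r_\ell=0$ and $r(\ell^c)=h_\ell$. ∎

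The criterion is the same for every confusable channel. Some noise is necessary, since separation is optimal for all sources when the links are noiseless [3].

**Example 1.** Take the source in [1, Ex. 4]. Here $W_1=B_1$, $W_2=(B_2,B_{2,3})$ and $W_3=(B_3,B_{2,3})$, where the $B$'s are independent uniform bits. Then $C\Psi=7/2$ and $C\Upsilon=4$. On every binary symmetric channel with crossover probability in $(0,1/2)$,
$$\frac7{2C}<\kappa^*<\frac4C .$$

## IV. Unbalanced Sources and the $I$-Measure

### A. The quadratic law

The left side of (3) has the right order whenever $\mathbf r^*$ gives each user a fixed share of the traffic.

**Theorem 4.** Suppose that the channel is confusable and that $r^*_\ell\ge\theta\|\mathbf r^*\|$ for all $\ell$, where $\theta>0$. Then $\Psi=\|\mathbf h\|/((L-1)C)$ and
$$\frac{\Delta^2}{\big(1+L/\sqrt{\underline\gamma}\,\big)^2\,\Upsilon}\ \le\ \kappa^*-\Psi\ \le\ \frac{\overline\gamma L}{\theta}\cdot\frac{\Delta^2}{\Psi}.$$

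*Proof:* Since $\mathbf r^*\ge\mathbf 0$, the first term attains the maximum in (1), and $\|\mathbf r^*\|=C\Psi$. The lower bound is Proposition 1.

Let $\mathbf u$ attain $\Upsilon$. Then $u_\ell\le C\Upsilon-h_\ell=r^*_\ell+C\Delta$, so
$$H_{\mathcal S}-r^*(\mathcal S)\le|\mathcal S|\,C\Delta .\tag{4}$$
If the left side is positive, then $H_{\mathcal S}\ge r^*(\mathcal S)\ge|\mathcal S|\theta C\Psi$. Thus $\Pi(\mathbf r^*)\le LC\Delta^2/(\theta\Psi)$. Apply Theorem 2 with $\mathbf v=\mathbf r^*$. ∎

Under these assumptions, the closed form $\|\mathbf h\|/((L-1)C)$ remains correct to first order as the source leaves $\mathcal P^*$. Interaction recovers all but a vanishing fraction of the gap $\Delta$.

**Remark 1.** The lower bound is stronger than the full cut-set bound. Two independent looks at the input in Definition 1 give $I(X;Y,Y')=(1+\omega)C$ with $\omega>0$. If $\Delta\le\omega\theta\Psi$, then (4) gives $H_{\mathcal S}\le(1+\omega)r^*(\mathcal S)$. The speaking times $\mathbf r^*/C$ then satisfy every cut. For $0<\Delta\le\omega\theta\Psi$, the full cut-set bound therefore equals $\Psi$ and is not achievable.

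### B. Three users

For three users, the gap can be read from the information diagram. As in [1], write $I_{\{1\}}=H(W_1|W_2,W_3)$, $I_{\{1,2\}}=I(W_1;W_2|W_3)$, and so on. Then
$$r_1^*=I_{\{1\}}-\eta/2,\qquad\text{where}\qquad\eta:=I_{\{2,3\}}-I_{\{1,2\}}-I_{\{1,3\}},$$
and similar formulas hold for the other users. So $p\in\mathcal P^*$ exactly when the three conditional mutual informations satisfy the triangle inequalities. This is the balance condition of [2].

**Example 2.** Suppose that the channel is confusable and that $0<\eta\le2I_{\{1\}}$. Then $\mathbf r^*\ge\mathbf 0$, and $\mathbf r^*$ violates only the constraint for $\mathcal S=\{1\}$. Separation loses $C\Delta=\eta/2$, whereas
$$\underline\gamma\,\frac{\eta^2}{4I_{\{1\}}}\ \le\ C(\kappa^*-\Psi)\ \le\ \overline\gamma\,\frac{\eta^2}{4I_{\{1\}}}.$$
The upper bound uses $\mathbf v=\mathbf r^*$. For the lower bound, any $\mathbf v\in\mathcal R_0(p)$ with $\|\mathbf v\|=C\Psi+x$ has $v_1\le r_1^*+x$. The function $x+\underline\gamma(\eta/2-x)_+^2/I_{\{1\}}$ is increasing on $x\geq0$, because $\underline\gamma<1/2$.

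## V. Beyond One Speaker: The Finite-Field Uplink

### A. Problem setup

We now let users superimpose their signals, as in [1]. The schedule assigns to slot $t$ a nonempty set $\mathcal K_t$ of speakers, who send symbols from a finite field $\mathcal F$. The relay repeats their sum. Each user $\ell\notin\mathcal K_t$ receives
$$Y_{\ell,t}=\Big(\bigoplus_{i\in\mathcal K_t}X_{i,t}\Big)\oplus N_{\ell,t},$$
and the speakers receive nothing. The noises are iid copies of a non-uniform variable $N$, so $C=\log|\mathcal F|-H(N)>0$. Let $\kappa^*_\oplus$ be the optimal rate of this model. We keep $\kappa^*$ for the one-speaker model with the same noise.

### B. Optimal rate

**Theorem 5.** If $\mathbf r^*\ge\mathbf 0$, then
$$\frac{C}{L^2\log|\mathcal F|}\,(\kappa^*-\Psi)\ \le\ \kappa_\oplus^*-\Psi\ \le\ \kappa^*-\Psi .$$

*Proof:* The right inequality holds because one-speaker codes are still allowed.

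For the left inequality, take a code in which $n'$ of the $n$ slots have two or more speakers. Let $\varepsilon$ be the Fano term in (5) below. User $\ell$ must listen in at least $m(h_\ell-\varepsilon)/C$ slots, and a shared slot has at most $L-2$ listeners. Summing over $\ell$ gives
$$m(\|\mathbf h\|-L\varepsilon)\le C\big((L-1)n-n'\big).$$
Since $\mathbf r^*\ge\mathbf 0$, this reads $n'/m\le(L-1)(n/m-\Psi)+L\varepsilon/C$.

Run many independent copies of the code in step. Replace each shared slot as follows. Its speakers take turns to broadcast their symbols for all copies with a capacity-achieving code. The listeners then add the symbols and simulate the noise. At the end, every user broadcasts a Slepian–Wolf bin index of rate just above $\varepsilon$, which corrects the copies that failed.

The result is a one-speaker code, so
$$\kappa^*\le\frac nm+\frac{n'}m\cdot\frac{L\log|\mathcal F|}{C}+\frac{L\varepsilon}C .$$
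Let $n/m\to\kappa^*_\oplus$ and $\varepsilon\to0$, and use $C\le\log|\mathcal F|$. ∎

**Corollary 1.** Suppose that $\mathbf r^*\ge\mathbf 0$ and that $N$ is not uniform on a coset of an additive subgroup. If $p\in\mathcal P^*$, then $\kappa^*_\oplus=\Psi=\Upsilon$. Otherwise $\Psi<\kappa_\oplus^*<\Upsilon$. Theorem 4 also holds for $\kappa^*_\oplus$, with a smaller constant in the lower bound.

*Proof:* When $\mathbf r^*\ge\mathbf 0$, we have $\Delta=0$ exactly for $p\in\mathcal P^*$. Combine Theorem 5 with Proposition 1 and Theorem 4. ∎

## VI. Summary and Conclusions

For a dumb relay with identical confusable downlinks, the Slepian–Wolf constraints are of two kinds. A cut that isolates one user cannot be violated. Every other cut can be violated at a quadratic price, and unlimited interaction lowers that price by at most a constant factor. This determines $\kappa^*-\Psi$ up to constants that depend only on $L$ and the channel. It also identifies exactly the sources for which separation is optimal.

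The weights $\underline\gamma$ and $\overline\gamma$ are far apart, and we have not tried to optimise them. The exact value of $\kappa^*$ outside $\mathcal P^*\cup\mathcal P_{\rm sil}$ remains open. We have not treated unequal or correlated downlinks.

## Appendix A: Proof of Theorem 1

Fix an $(m,n)$-code, and let $\mathcal T_i$ be the set of slots in which user $i$ speaks. Put $\varepsilon:=H_b(\mathsf P_e)+\mathsf P_e\sum_i\log|\mathcal W_i|$, where $H_b$ is the binary entropy function. Fano's inequality gives
$$H(\mathbf W|\hat{\mathbf W}^{(\ell)})\le m\varepsilon\qquad\text{and}\qquad H(\hat{\mathbf W}^{(\ell)}|\mathbf W)\le m\varepsilon .\tag{5}$$

Add a dummy listener $0$, which receives its own output $Y_{0,t}$ in every slot and never speaks. Let $O_t$ be the tuple of all $L$ outputs in slot $t$, including $Y_{0,t}$.

Suppose that $\Theta$ is a function of $\mathbf W$ and the outputs before slot $t$, and that $O$ is a subtuple of $O_t$. Because the channel is memoryless,
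$$I(X_t;O|\Theta)=H(O|\Theta)-H(O|X_t).\tag{6}$$
In particular, enlarging $\Theta$ cannot increase this quantity.

Define the *waste* in slot $t$ by
$$a_t:=I\Big(X_t;Y_{0,t}\,\Big|\,\mathbf W,\ \big(Y_j^{t-1}:j\in[1,L],\,j\ne s_t\big)\Big)\in[0,C],$$
and let $A:=\frac1m\sum_ta_t$. The value of $a_t$ is unchanged if $Y_{0,t}$ is replaced by any other output in slot $t$.

### A. Single users

For every $\ell$,
$$\begin{aligned}
m(h_\ell-\varepsilon)&\overset{a}{\le}\sum_{t\notin\mathcal T_\ell}I(\mathbf W;Y_{\ell,t}|\mathbf W_\ell,Y_\ell^{t-1})\\
&\overset{b}{=}\sum_{t\notin\mathcal T_\ell}\Big(I(X_t;Y_{\ell,t}|\mathbf W_\ell,Y_\ell^{t-1})-I(X_t;Y_{\ell,t}|\mathbf W,Y_\ell^{t-1})\Big)\\
&\overset{c}{\le}\sum_{t\notin\mathcal T_\ell}(C-a_t).
\end{aligned}$$
Notes:

- a. Use (5) and the chain rule.
- b. Expand both terms with (6).
- c. The first term is at most $C$. The second is at least $a_t$, by (6).

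Put $v_i:=\varepsilon+\frac1m\sum_{t\in\mathcal T_i}(C-a_t)$. We have shown that
$$\mathbf v\in\mathcal R_0(p)\qquad\text{and}\qquad\|\mathbf v\|+A=Cn/m+L\varepsilon .\tag{7}$$

### B. Groups of users

Fix a nonempty $\mathcal S\subset[1,L]$. Let $\mathcal T_{\mathcal S}:=\bigcup_{i\in\mathcal S}\mathcal T_i$ and $n_{\mathcal S}:=|\mathcal T_{\mathcal S}|$.

Choose one user $j_0\in\mathcal S^c$ and append to $\mathcal T_{j_0}$ a noiseless slot $n+1$, in which $X_{n+1}=O_{n+1}=\hat{\mathbf W}^{(j_0)}$. Set $b_t:=La_t$ for $t\le n$, and $b_{n+1}:=m\varepsilon$.

Consider an observer that knows $\mathbf W_{\mathcal S^c}$ and records
$$R_t:=\begin{cases}Y_{0,t},&t\in\mathcal T_{\mathcal S},\\ O_t,&\text{otherwise.}\end{cases}$$
The observer gets only one look at each symbol sent from $\mathcal S$. The next lemma says that it still learns little from the users in $\mathcal S^c$.

**Lemma 1.** For every $i\in\mathcal S^c$ and $q\in(0,1)$,
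$$\sum_{t\in\mathcal T_i}\Big(H(O_t|\mathbf W_{\mathcal S^c},R^{t-1})-H(O_t|X_t)\Big)\le q\,n_{\mathcal S}|\mathcal Y|\log e+\frac1q\sum_{t\in\mathcal T_i}b_t .$$

*Proof:* See Appendix B. ∎

Let $\beta:=L|\mathcal Y|(\log e)/C$, and note that $\beta\ge L$. Then
$$\begin{aligned}
m(H_{\mathcal S}-\varepsilon)&\overset{a}{\le}\sum_{t=1}^{n+1}I(\mathbf W;R_t|\mathbf W_{\mathcal S^c},R^{t-1})\\
&\overset{b}{\le}n_{\mathcal S}C(1+q\beta)+\frac{m(LA+\varepsilon)}q .
\end{aligned}\tag{8}$$
Notes:

- a. The record contains $\hat{\mathbf W}^{(j_0)}$, so (5) applies.
- b. Each slot in $\mathcal T_{\mathcal S}$ contributes at most $C$. Every other slot contributes at most the corresponding summand in Lemma 1.

Suppose that $D:=H_{\mathcal S}-v(\mathcal S)$ is positive. We have $n_{\mathcal S}C/m\le v(\mathcal S)+A$, $\ v(\mathcal S)\le H_{\mathcal S}$ and $1+\beta+L\le3\beta$. Therefore (8) gives
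$$D\le q\beta H_{\mathcal S}+\frac{3\beta A+2\varepsilon}q .$$
The choice $q=D/(2\beta H_{\mathcal S})$ yields $D^2/H_{\mathcal S}\le12\beta^2A+8\beta\varepsilon$.

Since $\underline\gamma=1/(12\beta^2)$ and $\mathcal S$ was arbitrary, $\underline\gamma\,\Pi(\mathbf v)\le A+\varepsilon$. By (7),
$$C\Phi_{\underline\gamma}\le Cn/m+(L+1)\varepsilon .$$
Letting $\mathsf P_e\to0$ completes the proof. ∎

## Appendix B: Proof of Lemma 1

We use reverse hypercontractivity in the following form.

**Lemma 2** (Mossel, Oleszkiewicz and Sen [14]; see [11, Lem. 3]). Let $\mu$ be a product of pmfs on finite sets, and let $q\in(0,1)$. For $f\ge0$, let $Tf(\mathbf z)$ be the mean of $f$ after each coordinate of $\mathbf z$ is independently redrawn from its marginal with probability $q$. Then
$$\mu(\log Tf)\ge\frac1q\log\mu(f^q),$$
where $\mu(\cdot)$ denotes expectation under $\mu$.

### A. The law of user $i$'s observations

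Let $\mathbf Z:=(Y_{i,t}:t\in\mathcal T_{\mathcal S})$ and $\bar{\mathbf Z}:=(Y_{0,t}:t\in\mathcal T_{\mathcal S})$. Let $\Omega$ consist of $\mathbf W$ and all outputs other than $\mathbf Z$ and $\bar{\mathbf Z}$. Write $\Omega^t$ for the part of $\Omega$ generated up to slot $t$. For $t\notin\mathcal T_i$, the input $X_t$ is a function of $\Omega^{t-1}$.

For $t\in\mathcal T_i$, let $x_t(\mathbf z)$ be the symbol that user $i$ would send if $\mathbf Z$ were replaced by $\mathbf z$, with its source and its other outputs unchanged. Define
$$\mu(\mathbf z):=\prod_{t\in\mathcal T_{\mathcal S}}Q(z_t|X_t),\qquad f_t(\mathbf z):=\prod_{\tau\in\mathcal T_i,\ \tau\le t}P_{O_\tau|X_\tau}\big(O_\tau\,\big|\,x_\tau(\mathbf z)\big),$$
and put $f:=f_{n+1}$. These are random functions determined by $\Omega$. The function $f_t$ depends on $\mathbf z$ only through coordinates earlier than $t$.

The joint pmf of $(\Omega,\mathbf Z,\bar{\mathbf Z})$ is the source pmf times one channel factor for each output. The factors that involve $\mathbf z$ or $\bar{\mathbf z}$ multiply to $\mu(\mathbf z)f(\mathbf z)\mu(\bar{\mathbf z})$. Given $\Omega$, we therefore have
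$$\bar{\mathbf Z}\sim\mu\qquad\text{and}\qquad\mathbf Z\sim\nu:=\frac{\mu f}{\mu(f)} .$$
The same factorisation, stopped at slot $t\in\mathcal T_i$, gives
$$P(O_t|\Omega^{t-1})=\frac{\mu(f_t)}{\mu(f_{t-1})}.$$
These ratios telescope to $\mu(f)$. Moreover,
$$\mathbb E\log f(\mathbf Z)=-\sum_{t\in\mathcal T_i}H(O_t|X_t).\tag{9}$$
Consequently,
$$\mathbb E\,D(\nu\|\mu)=\mathbb E\log\frac{f(\mathbf Z)}{\mu(f)}=\sum_{t\in\mathcal T_i}I(X_t;O_t|\Omega^{t-1})\le\sum_{t\in\mathcal T_i}b_t .\tag{10}$$

To see the last step, first take $t\le n$. The $L$ outputs in $O_t$ are conditionally iid given $X_t$, so the summand is at most $L\,I(X_t;Y_{0,t}|\Omega^{t-1})$. This is at most $La_t$ by (6), because $\Omega^{t-1}$ contains all the conditioning variables of $a_t$. For $t=n+1$, use (5).

### B. Replacing $\mathbf Z$ by $\bar{\mathbf Z}$

Jensen's inequality gives $\log\mu(f^q)\ge q\,\nu(\log f)-D(\nu\|\mu)$. Combining this with Lemma 2, (9) and (10), we obtain
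$$\mathbb E\log Tf(\bar{\mathbf Z})\ge-\sum_{t\in\mathcal T_i}H(O_t|X_t)-\frac1q\sum_{t\in\mathcal T_i}b_t .\tag{11}$$

The operator $T$ depends on inputs that the observer does not know. However, its kernel in each coordinate satisfies
$$(1-q)\mathbb 1\{z=\bar z\}+qQ(z|X_t)\ \le\ (1-q)\mathbb 1\{z=\bar z\}+q\ =:\ \alpha\,\Lambda(z|\bar z),$$
where $\alpha:=1+q(|\mathcal Y|-1)$ and $\Lambda$ is a fixed channel with positive entries. With $\bar\mu:=\prod_{t\in\mathcal T_{\mathcal S}}\Lambda(\cdot|Y_{0,t})$, it follows that
$$Tf(\bar{\mathbf Z})\le\alpha^{n_{\mathcal S}}\,\bar\mu(f)=\alpha^{n_{\mathcal S}}\prod_{t\in\mathcal T_i}\frac{\bar\mu(f_t)}{\bar\mu(f_{t-1})}.$$

Each ratio, viewed as a function of $O_t$, is a pmf. This pmf is determined by $(\mathbf W_i,R^{t-1})$. Indeed, the record contains the earlier coordinates of $\bar{\mathbf Z}$, and it contains every earlier output of user $i$ outside $\mathcal T_{\mathcal S}$. Cross-entropy is at least entropy, so
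$$\mathbb E\log Tf(\bar{\mathbf Z})\le n_{\mathcal S}\log\alpha-\sum_{t\in\mathcal T_i}H(O_t|\mathbf W_{\mathcal S^c},R^{t-1}).\tag{12}$$
The lemma follows from (11), (12) and $\log\alpha\le q|\mathcal Y|\log e$. ∎

## Appendix C: Proof of Theorem 2

### A. Recognising a good block

Let $X$ have the capacity-achieving distribution in Definition 1, and let $Y$ and $Y'$ be independent looks at $X$. On a symmetric channel, $Y$ alone does not reveal how reliable it is. We therefore first give every listener an auxiliary variable $U$. Below, $P$ denotes the pmfs of these variables and their iid extensions.

**Lemma 3.** For a confusable channel, there is a binary $U$, with $U\leftrightarrow X\leftrightarrow(Y,Y')$ a Markov chain, such that
$$d(U,Y):=\mathbb E\Big[\log\frac{P(X|U,Y)}{P(X|U,Y')}\,\Big|\,U,Y\Big]$$
has mean zero and positive variance.

*Proof:* See Appendix D. ∎

For a block of $k$ iid copies, define the flag $F:=\mathbb 1\{\sum_{t=1}^kd(U_t,Y_t)>0\}$, and let
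$$G_k:=\mathbb E\Big[F\log\frac1{P(X^k|U^k,Y^k)}\Big],\qquad G_k':=\mathbb E\Big[F\log\frac1{P(X^k|U^k,Y'^k)}\Big].$$
Put
$$J:=H(U,X)-H(X|U,Y)=C+H(U|Y),\qquad E_k:=kJ+G_k .$$
Then $kC\le E_k\le kH(U,X)$.

Since $F$ is a function of $(U^k,Y^k)$,
$$\Gamma_k:=G'_k-G_k=\mathbb E\Big(\sum_{t=1}^kd(U_t,Y_t)\Big)_+ .$$
This is positive for every $k$. By the central limit theorem, $\Gamma_k/\sqrt k$ has a positive limit. Hence there is a $\delta\in(0,1/2]$, depending only on $L$ and $Q$, such that
$$\frac{\Gamma_k}{E_k}\ge\frac{2L\delta}{\sqrt k}\qquad\text{for all }k\ge1.\tag{13}$$

### B. Sessions

Fix a small $\xi>0$. To *announce* a string means to send it with a channel code of rate $C-\xi$ and vanishing maximal error probability, which every listener decodes. A *hash* is a function whose values are independent uniform bit strings.

A *session* has a sender $i$, a helper $j\ne i$, and $B$ blocks of length $k$. Its codebook assigns an independent iid $P(u,x)$ sequence of length $Bk$ to every possible *argument*. The arguments are specified in the next subsection. All codebooks and hashes are drawn independently and are known to all users.

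Let $(\mathbf U,\mathbf X)$ be the codeword of the sender's argument. The session has four steps.

1. User $i$ transmits $\mathbf X$. Each listener $\ell$ receives $\mathbf Y_\ell$.
2. User $i$ announces a hash of $\mathbf U$ with $\lceil B(kH(U|Y)+2\xi)\rceil$ bits. Every listener recovers $\mathbf U$ by Slepian–Wolf decoding.
3. User $j$ announces the $B$ flags that it computes from $(\mathbf U,\mathbf Y_j)$. A subscript $F$ will denote the restriction of a sequence to the flagged blocks.
4. User $i$ announces a hash of $\mathbf X_F$ with $\lceil B(G_k+2\xi)\rceil$ bits. User $j$ recovers the *flagged part* $\mathbf X_F$.

By the law of large numbers, with probability tending to one as $B\to\infty$, every listener $\ell$ has
$$P(\mathbf X|\mathbf U,\mathbf Y_\ell)\ge2^{B(kJ-\xi)}P(\mathbf U,\mathbf X)\tag{14}$$
and
$$\Big|\frac1B\log\frac1{P(\mathbf X_F|\mathbf U_F,\mathbf Y_{\ell,F})}-G^{(\ell)}\Big|\le\xi,\tag{15}$$
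where $G^{(j)}:=G_k$ and $G^{(\ell)}:=G_k'$ for $\ell\ne j$. By (15), the helper needs to search a list of at most $2^{B(G_k+\xi)}$ sequences. So Step 4 succeeds with probability tending to one.

Up to terms of order $B\xi$, the number of slots in the session is
$$Bk+\frac{B\big(kH(U|Y)+1+G_k\big)}C=\frac{B(E_k+1)}C .\tag{16}$$

### C. The code and its rate

Fix $\mathbf v\in\mathcal R_0(p)$, write $\Pi:=\Pi(\mathbf v)$, and relabel the users so that $v_1\ge\dots\ge v_L$. Let
$$D_i:=\max\big\{(H_{\mathcal S}-v(\mathcal S))_+:\ \mathcal S\subset[1,L],\ \min\mathcal S=i\big\}.$$
The maximising set has $H_{\mathcal S}\le Lv_i+D_i$, so
$$D_i^2\le\Pi\,(Lv_i+D_i).\tag{17}$$

There are two kinds of user.

- If $0<D_i\le\delta v_i$, then user $i$ runs one session for each helper $j\ne i$. Its parameters are
$$k_i:=\Big\lfloor\Big(\frac{\delta v_i}{D_i}\Big)^2\Big\rfloor,\qquad B_i:=\Big\lceil\frac{mv_i}{2LE_{k_i}}\Big\rceil,\qquad r_i:=\frac{L+1}{2L}v_i .$$
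By (13), they satisfy
$$(L-1)B_iE_{k_i}+mr_i\ge mv_i\qquad\text{and}\qquad B_i\Gamma_{k_i}\ge mD_i .\tag{18}$$
- Otherwise, user $i$ runs no sessions, and $r_i:=v_i+D_i$.

In both cases $r_i\ge v_i/2$.

The users run their sessions in the order $1,2,\dots,L$. User $i$'s argument consists of $\mathbf W_i$ and the flagged parts that it has recovered as a helper of users $1,\dots,i-1$.

After all sessions, each user $i$ announces a *final hash* with $\lceil m(r_i+\zeta)\rceil$ bits, where $\zeta>0$. This hash is applied to $\mathbf W_i$ and all the flagged parts that user $i$ has recovered. Every length is deterministic, so the schedule is fixed.

We now bound the rate. By (16), a user of the first kind costs $v_i$ bits per source symbol, plus the flags. Since $E_{k_i}\ge k_iC$ and $k_i\ge\frac12(\delta v_i/D_i)^2$, inequality (17) bounds the cost of the flags by
$$\frac{v_i}{2k_iC}\le\frac{D_i^2}{C\delta^2v_i}\le\frac{L+1}{C\delta^2}\,\Pi .$$
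A user of the second kind costs $v_i+D_i$. Here either $D_i=0$ or $v_i<D_i/\delta$, so (17) gives $D_i\le(1+L/\delta)\Pi$.

As $m\to\infty$ and then $\xi,\zeta\to0$, the limit of $Cn/m$ is therefore at most $\|\mathbf v\|+\overline\gamma\,\Pi$, where
$$\overline\gamma:=L\max\Big\{\frac{L+1}{C\delta^2},\ 1+\frac L\delta\Big\}.$$

### D. Decoding

Given a candidate source sequence $\mathbf w$ and the announced flags, user $\ell$ can compute in order all the arguments, codewords and hashes that $\mathbf w$ would produce. It looks for a unique jointly typical $\mathbf w$, with $\mathbf w_\ell=\mathbf W_\ell$, that passes the following tests.

- In each session with sender $i\ne\ell$, the candidate's codeword $(\tilde{\mathbf u},\tilde{\mathbf x})$ has $\tilde{\mathbf u}=\mathbf U$, satisfies (14) with $\tilde{\mathbf x}$ in place of $\mathbf X$, and reproduces the hash of Step 4.
- The candidate reproduces every final hash.

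Typicality is meant in the sense of [19, Sec. 15.2], with parameter $\xi$.

### E. Probability of error

Consider the *ideal run*, in which all announcements and all decodings within sessions are correct. Their number does not depend on $m$, so the actual run equals the ideal run with probability tending to one.

Condition on an ideal run in which $\mathbf W$ is typical and (14) and (15) hold in every session. The true sequence then passes all tests.

The ideal run reads each codebook and hash only at its true input. All other entries remain independent, with their original distributions. A candidate reads each table once, at an input determined by its earlier readings. So every reading at a wrong input returns a fresh independent value, and the conditional probability bounds below may be multiplied.

First consider a session with sender $i\neq\ell$ and a wrong argument. The probability that $\tilde{\mathbf u}=\mathbf U$ and that $\tilde{\mathbf x}$ satisfies (14) is at most
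$$\sum_{\tilde{\mathbf x}}2^{-B(kJ-\xi)}P(\tilde{\mathbf x}|\mathbf U,\mathbf Y_\ell)=2^{-B(kJ-\xi)}.$$
If we also require $\tilde{\mathbf x}_F=\mathbf X_F$, then the sum acquires the factor $P(\mathbf X_F|\mathbf U_F,\mathbf Y_{\ell,F})$, which (15) controls. If instead $\tilde{\mathbf x}_F\ne\mathbf X_F$, then the hash matches with probability at most $2^{-BG_k}$. Since $G'_k\ge G_k$,
$$\mathbb P[\text{pass}]\le2^{1-B(E_k-2\xi)}.\tag{19}$$
When $\ell$ is not the helper, we also have
$$\mathbb P[\text{pass and }\tilde{\mathbf x}_F=\mathbf X_F]\le2^{-B(E_k+\Gamma_k-2\xi)}.\tag{20}$$

Say that an event has *exponent* $x$ if its probability is at most $2^{-m(x-O(\xi))}$ for all large $m$. By (18) and (19), a user $i\ne\ell$ with a wrong argument contributes exponent $v_i+\zeta$ through its sessions and its final hash. If it runs no sessions, then it contributes $v_i+D_i+\zeta$.

Now let the candidate differ from $\mathbf W$ exactly in the components $\mathcal S\subseteq\ell^c$, where $\mathcal S\neq\emptyset$. Every user in $\mathcal S$ has a wrong argument. Put $i_0:=\min\mathcal S$ and $\mathcal J:=\ell^c\setminus\mathcal S$, and recall that $v(\mathcal S)+D_{i_0}\ge H_{\mathcal S}$.

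If user $i_0$ runs no sessions, then the users in $\mathcal S$ already give exponent $H_{\mathcal S}+\zeta$. Otherwise, at least one of the following three cases occurs.

1. *For some $j\in\mathcal J$, the candidate has the true flagged part in the session with sender $i_0$ and helper $j$.* Use (20) for that session. By (18), the users in $\mathcal S$ give exponent $v(\mathcal S)+D_{i_0}+\zeta$.

2. *All these flagged parts are wrong, and some $j\in\mathcal J$ is less than $i_0$.* The final hash of user $j$ is then read at a wrong input. This adds $r_j\ge v_j/2\ge\delta v_{i_0}\ge D_{i_0}$ to the exponent $v(\mathcal S)+\zeta$.

3. *All these flagged parts are wrong, and every $j\in\mathcal J$ exceeds $i_0$.* This includes the case $\mathcal J=\emptyset$. Every user in $\ell^c$ then has a wrong argument. The exponent is $v(\ell^c)+\zeta$, and $v(\ell^c)\ge h_\ell\ge H_{\mathcal S}$.

In every case the exponent is at least $H_{\mathcal S}+\zeta$. At most $2^{m(H_{\mathcal S}+2\xi)}$ typical candidates agree with $\mathbf W$ outside $\mathcal S$. If $\xi$ is small compared with $\zeta$, then the union bound over candidates, sets $\mathcal S$ and users $\ell$ tends to zero.

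Some fixed choice of codebooks and hashes therefore has vanishing error probability. Hence $C\kappa^*\le\|\mathbf v\|+\overline\gamma\,\Pi(\mathbf v)$ for every $\mathbf v\in\mathcal R_0(p)$. ∎

## Appendix D: Proof of Lemma 3

The mean is zero because $Y$ and $Y'$ are exchangeable. It remains to choose $U$ so that $d$ is not almost surely zero. We work in nats.

Let $Q_1:=Q(\cdot|x_1)$ and $Q_2:=Q(\cdot|x_2)$, with $x_1,x_2$ as in Definition 1. For any $\pi\in(0,1)$, we can choose $U$ with $P(U=1)>0$ so that, given $U=1$, the input is $x_1$ with probability $\pi$ and $x_2$ otherwise.

Put $Q_\pi:=\pi Q_1+(1-\pi)Q_2$, and let $y$ lie in the supports of both $Q_1$ and $Q_2$. Then
$$\begin{aligned}
Q_\pi(y)\,d(1,y)={}&\pi Q_1(y)\Big(\ln\frac{Q_1(y)}{Q_\pi(y)}-D(Q_1\|Q_\pi)\Big)\\
&+(1-\pi)Q_2(y)\Big(\ln\frac{Q_2(y)}{Q_\pi(y)}-D(Q_2\|Q_\pi)\Big).
\end{aligned}$$

Suppose that this vanishes for all such $\pi$ and $y$. Write $\lambda(y):=Q_1(y)/Q_2(y)$, divide by $\pi Q_1(y)$, and let $\pi\to0$. If $D(Q_1\|Q_2)$ were infinite, the result would tend to $-\infty$. So this divergence is finite, and then $D(Q_2\|Q_\pi)=O(\pi^2)$. The limit gives
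$$\ln\lambda(y)+\frac1{\lambda(y)}=1+D(Q_1\|Q_2).\tag{21}$$
Letting $\pi\to1$ shows in the same way that $D(Q_2\|Q_1)$ is finite and that
$$-\ln\lambda(y)+\lambda(y)=1+D(Q_2\|Q_1).\tag{22}$$

The two supports therefore coincide. Adding (21) and (22) shows that $\lambda+1/\lambda$ is constant on them. Since $Q_1\ne Q_2$, the ratio takes a value $\lambda_0>1$ and also a value below one, which must be $1/\lambda_0$.

Substituting both values in (21) gives $2\ln\lambda_0=\lambda_0-1/\lambda_0$. This says that $\ln\lambda_0=\sinh(\ln\lambda_0)$, which is impossible for $\lambda_0>1$. ∎
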